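# A Phase Transition in the Switching Rule of an Adaptive Half-Space Projection Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Problems with group sparse regularization can be solved by alternating stochastic gradient epochs on a predicted support with variance-reduced proximal epochs. The method `AdaHSPG+` of Dai, Chen, Wang and Robinson chooses between the two by comparing two blocks of the proximal gradient step, with a weight $\mu$. We ask how often this test calls for variance reduction, and how much accuracy the calls provide. We first show that the published method can stall at a non-stationary point, and we correct its safeguard. We then analyze the corrected method on strongly convex problems, with a small constant step size $\alpha$ and sufficiently accurate variance-reduced epochs. The switching rate and the mean squared error follow power laws in $\alpha$, governed by the Brownian exit exponent $p$ of a cone. There is a phase transition at an explicit weight $\mu_c$. Below it, the switching rate vanishes and the error is $\Theta(\alpha)$, as for plain stochastic gradient descent. Above it, the switching rate stays positive and the error exponent is $\min\{p/2,2\}$. Finally, we determine the best trade-off that any switching rule can achieve. A fixed timer attains it, whereas the adaptive test misses it by a power of $\alpha$ whenever $0<p<4$.

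## 1 Introduction

Variance reduction helps a proximal method find the support of a solution, but plain stochastic gradient steps are often preferred in deep learning. `AdaHSPG+` (Dai et al., 2023a) combines the two. Before each epoch, a test decides whether to take half-space stochastic gradient steps on the predicted support or to run `Prox-SVRG` on all variables.

Its authors report that most epochs are of the first kind, and that the weight in the test matters little until it becomes large. Their analysis does not count the switches. We count them, and we compare the resulting accuracy with what the same number of switches could have achieved.

### 1.1 Problem formulation

We consider

$$\min_{x\in\mathbb R^n}\ \psi(x):=f(x)+r(x),\qquad f=\frac1N\sum_{i=1}^Nf_i,\qquad r(x)=\sum_{g\in\mathcal G}\lambda_g\|[x]_g\|,\tag{1}$$

where $\mathcal G$ is a partition of the coordinates and $\lambda_g>0$. The *switching rate* $\nu$ is the long-run fraction of half-space epochs that are followed by a `Prox-SVRG` epoch. The *error* $\mathcal E$ is the long-run mean squared distance to the solution at the ends of the half-space epochs. Section 3 gives formal definitions.

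### 1.2 Literature review

Tests that compare two blocks of an optimality measure come from bound-constrained quadratic programming (Friedlander & Martínez, 1994; Dostál, 1997). Curtis et al. (2022) use one for problem (1), together with the safeguard that reappears in `AdaHSPG+`. These methods are deterministic. Near a non-degenerate strong minimizer, their tests eventually always select the reduced-space step.

The half-space step is due to Chen et al. (2020), and `Prox-SVRG` to Xiao & Zhang (2014). Support identification is now known for several stochastic methods (Poon et al., 2018; Dai et al., 2023b; Qiu et al., 2023). These results do not treat a test that is repeatedly applied to noisy iterates. Without switching, constant-step stochastic gradient descent has mean squared error of order $\alpha$ (Dieuleveut et al., 2020).

Our tools come from the study of exit times from cones. The exponent $p$, and its critical value $2$ for a finite mean exit time, go back to Burkholder (1977) and McConnell (1984). Denisov & Wachtel (2015) obtain tails of order $t^{-p/2}$ for random walks. We borrow the idea of homogeneous sub- and superharmonic test functions from this literature; see Varopoulos (1999) and MacPhee et al. (2013). Our process also has a restoring drift, frozen coordinates that move the boundary, and inexact resets.

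Resetting at a boundary is studied by De Bruyne et al. (2020) and Das et al. (2026). In control, Åström & Bernhardsson (2002) show that an absolute threshold beats periodic resetting for Brownian motion. Borgers & Heemels (2014) show that relative thresholds can lose their minimum time between events under small disturbances. To our knowledge, neither a switching rate nor a sharp error exponent was known for a stochastic active-set test.

### 1.3 Our contributions

- **A correction.** Theorem 3.7 of Dai et al. (2023a) fails on a scalar quadratic, because the test and the half-space step can disagree about which groups may move. We remove this disagreement.

- **Matching exponents.** For the corrected method we prove the following upper and lower bounds. The entries involving $p$ hold up to an arbitrarily small loss in the exponent, provided the `Prox-SVRG` epochs are accurate enough.

| Weight | Cone exponent | Switching rate $\nu$ | Error $\mathcal E$ |
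|---|---|---|---|
| $\mu<\mu_c$ | $0<p<2$ | $\alpha^{1-p/2}$ | $\alpha$ |
| $\mu>\mu_c$ | $2<p\le4$ | $1$ | $\alpha^{p/2}$ |
| $\mu>\mu_c$ | $p>4$ | $1$ | $\alpha^2$ |

- **The optimal trade-off.** Every switching rule satisfies $(\nu+\alpha)\mathcal E\ge c\alpha^2$. A timer attains this bound. The adaptive test is polynomially worse for $0<p<4$, and its loss is greatest at $\mu_c$.

### 1.4 Preliminaries and notations

A minibatch $\mathcal B$ consists of $b$ independent uniform indices from $[N]=\{1,\dots,N\}$. Let $f_{\mathcal B}$ be the corresponding average, and put $\psi_{\mathcal B}=f_{\mathcal B}+r$ and $\psi_i=f_i+r$. For fixed $\eta>0$, define

$$s_{\mathcal B}(x)=\operatorname{Prox}_{\eta r}(x-\eta\nabla f_{\mathcal B}(x))-x,\qquad s=s_{[N]}.$$

For a set $I$ of groups, $[x]_I$ and $\nabla_I$ denote restriction to their coordinates. Positive constants $c,C$, and those implicit in $O$, $\Theta$ and $\asymp$, never depend on $\alpha$ or on the starting point. A constant is *structural* if it is also independent of $b$ and of the epoch lengths $m_h,m_p$.

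## 2 The Algorithm

### 2.1 Main algorithm

We recall `AdaHSPG+` with a full-gradient test, as in its convergence theorem. For $\kappa>0$, let

$$\mathcal I(x,\mathcal B)=\{g:\ [x]_g\ne0,\ \ [x+s_{\mathcal B}(x)]_g\ne0,\ \ \|[x]_g\|\ge\kappa\|\nabla_g\psi_{\mathcal B}(x)\|\}.$$

An epoch that starts at $x$ sets $I=\mathcal I(x,[N])$ and $\tilde x=x$. It then tests whether

$$\|[s(x)]_I\|\ge\mu\,\|[s(x)]_{\mathcal G\setminus I}\|.\tag{2}$$

If (2) holds, it performs a *half-space epoch* of $m_h$ steps. Each step draws $\mathcal B$ and, for all $g\in\mathcal I(\tilde x,\mathcal B)$, computes

$$\hat x_g=[\tilde x]_g-\alpha\nabla_g\psi_{\mathcal B}(\tilde x),\qquad [\tilde x]_g\leftarrow\begin{cases}0&\text{if }\hat x_g^T[\tilde x]_g\le\epsilon\|[\tilde x]_g\|^2,\\ \hat x_g&\text{otherwise,}\end{cases}\tag{3}$$

where $\epsilon\in(0,1)$ is fixed. If (2) fails, it performs a `Prox-SVRG` *epoch* of $m_p$ steps

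$$\tilde x\leftarrow\operatorname{Prox}_{\eta r}\big(\tilde x-\eta[\nabla f_{\mathcal B}(\tilde x)-\nabla f_{\mathcal B}(x)+\nabla f(x)]\big),$$

each with a fresh minibatch.

### 2.2 A corrected safeguard

The test selects groups using the full gradient, whereas (3) selects them using a minibatch. A group can therefore be assigned to the half-space epoch and then never be moved.

**Proposition 2.1.** *Fix $\kappa,\mu>0$, $\eta\in(0,1]$ and $b<N$. There is a scalar instance of (1), with $f_i''\equiv1$, that has an interval of non-stationary points from which `AdaHSPG+` never moves, whatever the step sizes.*

Taking $\eta\le1/6$ and $b=m_p^2<N$ contradicts Theorem 3.7 of Dai et al. (2023a). Their proof treats the set of updated groups as independent of the minibatch. They also mention reusing the full gradient in the first inner step. Appendix A.1 shows that this option does not restore convergence.

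We require the safeguard to hold for every sample, and we evaluate it once per epoch. Fix any floor $\kappa_0>0$, however small, and put

$$\tau_g(x)=\max\Big\{\kappa_0,\ \kappa\max_i\|\nabla_g\psi_i(x)\|\Big\},\qquad \mathcal I(x)=\{g\in\mathcal I(x,[N]):\|[x]_g\|\ge\tau_g(x)\}.$$

This set can be computed during the full-gradient pass. The *corrected method* uses $I=\mathcal I(x)$ both in (2) and throughout the half-space epoch. A group projected to zero stays there for the rest of that epoch. All results below concern this method.

## 3 Convergence Analysis

Proofs are given in Appendix A. We make two assumptions.

**Assumption 3.1.** Each $f_i$ is $C^2$ with an $L$-Lipschitz gradient, $f$ is $\gamma$-strongly convex, and $\eta\le1/L$.

Let $x^*$ solve (1), and put $S=\mathcal I(x^*)$ and $T=\mathcal G\setminus S$.

**Assumption 3.2.** If $[x^*]_g=0$, then $\|\nabla_gf(x^*)\|<\lambda_g$. If $[x^*]_g\ne0$, then $\|[x^*]_g\|\ne\tau_g(x^*)$. The groups in $S$ contain $d\ge2$ coordinates in total. The covariance $\Sigma$ of $\nabla_S\psi_i(x^*)$, for uniform $i$, is positive definite.

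Under these assumptions $\mathcal I(x)=S$ near $x^*$, and $s$ has a Jacobian $A$ at $x^*$. The map $x\mapsto x+s(x)$ is a $(1-\eta\gamma)$-contraction, so the block $A_{SS}$ is invertible. We represent a point $x$ by

$$e=(z,y),\qquad z=\Sigma^{-1/2}[x-x^*]_S,\qquad y=[x-x^*]_T.$$

Near $x^*$, test (2) reads

$$Q(e)+o(\|e\|^2)\ge0,\qquad Q(e):=\|[A(x-x^*)]_S\|^2-\mu^2\|[A(x-x^*)]_T\|^2.\tag{4}$$

Put $Q_0(z)=Q(z,0)$. **We assume throughout that $Q_0$ is nonsingular**, which excludes at most $d$ values of $\mu$.

Let $\Omega$ be the part of the unit sphere of $\mathbb R^d$ where $Q_0>0$, and write $\Lambda_q=q(q+d-2)$. The *cone exponent* $p\ge0$ is defined by requiring $\Lambda_p$ to be the first Dirichlet eigenvalue of $\Omega$. We set $p=0$ if $\Omega$ is the whole sphere, and $p=\infty$ if it is empty.

**Lemma 3.3.** *Let*

$$\mu_c=\frac{\|A_{SS}\Sigma^{1/2}\|_F}{\|A_{TS}\Sigma^{1/2}\|_F}\in(0,\infty].$$

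*Then $p-2$ has the sign of $\mu-\mu_c$. Moreover, $p>0$ if and only if $\mu\|A_{TS}A_{SS}^{-1}\|>1$.*

The next two lemmas describe the two kinds of epoch. A *run* is a maximal sequence of consecutive `Prox-SVRG` epochs.

**Lemma 3.4.** *Suppose that $\rho:=(1-\eta\gamma/2)^{m_p}+6L/(\gamma\sqrt b)<1$. The output $x^+$ of a `Prox-SVRG` epoch started at $x$ satisfies*

$$\mathbb E\|x^+-x^*\|^4\le\rho^4\|x-x^*\|^4.$$

*An infinite run converges linearly to $x^*$ almost surely. The same bound holds for the output of a run, if an infinite run is given the output $x^*$.*

**Lemma 3.5.** *Assume only that every $\nabla f_i$ is $L$-Lipschitz, and let $\alpha$ be small. Let a half-space epoch move $x$ to $x+D$, and put $I=\mathcal I(x)$ and $w=1+\|x\|$. Then $D$ vanishes outside $I$, $\|D\|\le C\alpha w$, and*

$$[D]_I=-\alpha\sum_{t<m_h}\nabla_I\psi_{\mathcal B_t}(x)+O(\alpha^2w),\qquad \psi(x+D)\le\psi(x)+\nabla_I\psi(x)^T[D]_I+C\|D\|^2.$$

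*If (2) holds, then also $\|s(x)\|\le\eta\sqrt{1+\mu^{-2}}\,\|\nabla_I\psi(x)\|$.*

*Remark 3.6.* The correction restores convergence without convexity. For $\eta=1/(6L)$ and $b=m_p^2$, a `Prox-SVRG` epoch lowers $\psi$ in expectation by at least $\|s(x)\|^2/(36L\eta^2)$ (Li & Li, 2018). For uniformly bounded iterates, Lemma 3.5 gives an expected decrease of at least $c\alpha_k\|s(x)\|^2-C\alpha_k^2$ in a half-space epoch with step size $\alpha_k$. Thus $\sum\alpha_k^2<\infty$ implies $\sum\alpha_k\mathbb E\|s(x_k)\|^2<\infty$. If also $\sum\alpha_k=\infty$, then $\liminf\mathbb E\|s(x_k)\|=0$.

From now on $\alpha$ is constant. Let $e_j$ and $e_j'$ represent the start and the end of the $j$th half-space epoch. Let $\mathrm{sw}_j$ be the event that (2) fails at $e_j'$. On this event $e_{j+1}$ is the output of a run, and otherwise $e_{j+1}=e_j'$.

An infinite run solves the problem. To avoid a separate case, we continue the sequence from $e_{j+1}=0$ after such a run, and our results describe this continued sequence. Section 4 gives instances in which every run is finite.

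Write

$$\langle Z\rangle=\lim_{J\to\infty}\frac1J\sum_{j<J}\mathbb EZ_j,\qquad \langle Z;\mathcal A\rangle=\langle Z1_{\mathcal A}\rangle.$$

The limit is taken along any subsequence on which the finitely many averages that we use converge. Our bounds therefore hold for both lower and upper limits. With $x'_j$ the point represented by $e'_j$, define

$$\nu=\langle1_{\mathrm{sw}}\rangle,\qquad\mathcal E=\langle\|x'-x^*\|^2\rangle.$$

Lemmas 3.7–3.9 hold for fixed $b,m_p\ge n_0$, fixed $m_h\ge1$, and all sufficiently small $\alpha$. The threshold $n_0$ is structural and may depend on the exponent $q$.

**Lemma 3.7.** *We have $\sup_j\mathbb E\|e_j\|^4<\infty$ and*

$$\mathcal E\asymp\alpha^2+\langle\|e\|^2\rangle\le C\alpha,\qquad \alpha\langle\|e\|^4\rangle+\langle\|e'\|^4;\mathrm{sw}\rangle\le C\alpha^2\mathcal E.$$

The next two lemmas bound the error per switch from both sides.

**Lemma 3.8.** *If $0<q<p$ and $q\le4$, then $\mathcal E\le C\alpha^{q/2}\nu$ and $\nu\ge c\,\alpha^{\max\{1-q/2,0\}}$.*

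**Lemma 3.9.** *If $p<q<4$, then $\mathcal E\ge c\,\alpha^{q/2}\nu$.*

They lead to our main result.

**Theorem 3.10.** *Let Assumptions 3.1 and 3.2 hold, let $Q_0$ be nonsingular, and put*

$$u=\max\{1-p/2,\,0\},\qquad v=\min\{\max\{p/2,1\},\,2\}.$$

*For every $\delta>0$ there is a structural $n_0$ such that, for fixed $b,m_p\ge n_0$, fixed $m_h\ge1$, all sufficiently small $\alpha$ and every starting point,*

$$\alpha^{u+\delta}\le\nu\le\alpha^{u-\delta},\qquad\alpha^{v+\delta}\le\mathcal E\le\alpha^{v-\delta}.$$

*The lower bound on $\nu$ is asserted only for $p>0$. In addition:*

1. *if $\mu<\mu_c$, then $\nu\to0$ and $\mathcal E=\Theta(\alpha)$;*
2. *if $\mu>\mu_c$, then $\nu=\Theta(1)$;*
3. *if $p>4$, then $\mathcal E=\Theta(\alpha^2)$.*

Hence, away from $\mu_c$, the test cannot both switch rarely and improve on the order of the error of stochastic gradient descent.

*Remark 3.11.* The following heuristic explains the exponents. After a switch, $z$ resembles a random walk with steps of size $\alpha$, started near the apex of the cone $\{Q_0>0\}$. It survives $t$ epochs with probability about $t^{-p/2}$, and its squared norm is then about $\alpha^2t$. The drift cuts this law off at $t\approx1/\alpha$. This suggests

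$$1/\nu\approx\sum_{t\le1/\alpha}t^{-p/2},\qquad \mathcal E\approx\nu\alpha^2\sum_{t\le1/\alpha}t^{1-p/2}.$$

For $p<2$, most switches end very short excursions, while most of the time is spent in long ones.

*Remark 3.12.* The rows of $A$ that belong to zero groups are rows of $-\mathrm{Id}$. Thus $p>0$ requires a nonzero group of $x^*$ that lies below its safeguard $\tau_g(x^*)$ and is coupled to $S$ through the Hessian. Such a group is small when $\kappa$ and $\kappa_0$ are small, but its presence is stable under perturbations of the problem. Without one, $\mu_c=\infty$ and part 1 applies for every $\mu$.

We next replace (2) by other ways of choosing between the same two kinds of epoch.

**Theorem 3.13.** *Let Assumptions 3.1 and 3.2 hold. Fix sufficiently large $b,m_p$ and any $m_h$, and let $\alpha$ be small.*

1. *Every non-anticipating rule with infinitely many half-space epochs and $\sup_j\mathbb E\|e_j\|^2<\infty$ satisfies $(\nu+\alpha)\mathcal E\ge c\alpha^2$.*
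2. *The timer that performs one `Prox-SVRG` epoch after every $P\le2/\alpha$ half-space epochs has $\nu=1/P$ and $\mathcal E\le C\alpha^2P$.*

For $0<p<4$, choose $P=\lceil1/\nu\rceil$, where $\nu$ is the switching rate of test (2). The timer then uses variance reduction no more often than the test does. Its error is smaller by the factor $\alpha^{\min\{p,4-p\}/2}$, up to an arbitrarily small loss in the exponent.

## 4 An Explicit Example

Take three singleton groups with $\lambda_g=1$, and the default weight $\mu=1$. Fix $x^*$ with $x_1^*,x_2^*>\max\{1,\kappa,\kappa_0\}$ and $0<x_3^*<\kappa$. Write $x-x^*=(z_1,z_2,y)$. For $\theta>1$, let

$$f_i(x)=\tfrac12\big[z_1^2+(z_2+\theta y)^2+y^2\big]+(\xi_i-\mathbf 1)^Tx,$$

where the $\xi_i$ take each value in $\{\pm1\}^3$ equally often. Then $S=\{1,2\}$, $\Sigma=\mathrm{Id}$ and $A=-\eta\nabla^2f$. Therefore

$$Q_0(z)=\eta^2(\|z\|^2-\theta^2z_2^2),\qquad\mu_c=\frac{\sqrt2}{\theta},\qquad p=\frac{\pi}{2\arcsin(1/\theta)}.$$

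Theorems 3.10 and 3.13 give the following orders, up to the loss $\delta$.

| $\theta$ | $p$ | $\nu$ | Error of test (2) | Error of a timer with the same $\nu$ |
|---|---|---|---|---|
| $2/\sqrt3$ | $3/2$ | $\alpha^{1/4}$ | $\alpha$ | $\alpha^{7/4}$ |
| $2$ | $3$ | $1$ | $\alpha^{3/2}$ | $\alpha^2$ |
| $1+\sqrt5$ | $5$ | $1$ | $\alpha^2$ | $\alpha^2$ |

Every run in this example is finite, for all but countably many initial values $z_1\in[-1,1]$. Indeed, for small $\alpha$ the coordinate $z_1$ evolves by finitely many injective affine maps of $[-1,1]$ into itself. Outside a countable set of initial values it never vanishes.

Here `Prox-SVRG` coincides with the deterministic proximal gradient method, and the Hessian has eigenvalues $h_-<1<h_+$. Along an infinite run with $z_1\ne0$, the error would align with the eigenvector $(1,0,0)$ or with the eigenvector $(0,1,(h_--1)/\theta)$. Since $Q>0$ on both, (4) would end the run.

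## 5 Conclusion

With its safeguard corrected, `AdaHSPG+` behaves near a solution like a random walk that is reset on leaving a cone. The exit exponent of that cone determines how often the method switches and how accurate it is. A ratio of two Frobenius norms locates the transition. For $0<p<4$, a timer makes polynomially better use of the variance-reduced epochs than the adaptive test.

Our exponents require strong convexity, a constant step size and accurate `Prox-SVRG` epochs. We leave open the exponents for diminishing step sizes and for weakly contracting epochs.

## A Proofs

### A.1 Proof of Proposition 2.1

Let $r(x)=|x|$ and $f_i(x)=\frac12(x-2)^2+\xi_ix$, where $\xi_1=(N-1)\sigma$ and $\xi_i=-\sigma$ for $i\ge2$. Then $x^*=1$. If $\mathcal B$ contains the index $1$ exactly $j$ times, then for $x>0$,

$$\psi_{\mathcal B}'(x)=x-1+\sigma(jN-b)/b.$$

Since $0<b<N$, the last term has absolute value at least $\sigma/b$. This also holds for sampling without replacement.

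Let $1<x<1+1/\kappa$. Then $x\ge\kappa|\psi'(x)|$ and $x+s(x)=x-\eta(x-1)>0$. So $I=\mathcal G$ and (2) holds. For large $\sigma$, every minibatch has $\kappa|\psi_{\mathcal B}'(x)|>x$, and every inner step is skipped. The iterate stays at $x$, where $|s(x)|=\eta(x-1)>0$. ∎

Now suppose that the first inner step reuses the full gradient, and that $m_h\ge2$. Take $\sigma=1/\kappa$, $N/b>2+1/\kappa$ and $\alpha_k<\min\{1,(1-\epsilon)\kappa\}$. The interval $[1,1+\sigma]$ is invariant, and no projection occurs on it. There the safeguard accepts the full gradient and exactly those minibatches that miss the index $1$.

Let $\pi>0$ be the expected number of accepted minibatches per epoch. Then $a_k=\mathbb E[x_k-1]$ satisfies

$$a_{k+1}=a_k-\alpha_ka_k+\alpha_k\pi(\sigma-a_k)+O(\alpha_k^2).$$

If $\alpha_k\to0$ and $\sum\alpha_k=\infty$, then $\mathbb E|s(x_k)|=\eta a_k\to\eta\sigma\pi/(1+\pi)>0$.

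### A.2 Proofs of Lemmas 3.3–3.5

*Proof of Lemma 3.3.* The form $Q_0$ takes a negative value exactly when $\mu\|A_{TS}A_{SS}^{-1}\|>1$. This gives the second claim.

The trace of $Q_0$ has the sign of $\mu_c-\mu$, so the first claim is immediate when $Q_0$ is definite. Otherwise $\partial\Omega$ is smooth, because $Q_0$ is nonsingular. The spherical Laplacian $\Delta_{\mathbb S}$ satisfies $\Delta_{\mathbb S}Q_0+\Lambda_2Q_0=2\operatorname{tr}Q_0$. Let $\phi\ge0$ be a first Dirichlet eigenfunction. Both $Q_0$ and $\phi$ vanish on $\partial\Omega$, so Green's identity gives

$$(\Lambda_2-\Lambda_p)\int_\Omega Q_0\phi=2\operatorname{tr}Q_0\int_\Omega\phi.$$

Both integrals are positive. ∎

*Proof of Lemma 3.4.* Given the inner iterate $\tilde x_t$, the gradient error is an average of $b$ independent centered vectors of norm at most $2L\|\tilde x_t-x\|$. Its fourth moment is therefore at most $3(2L\|\tilde x_t-x\|)^4/b^2$.

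Put $a_t=(\mathbb E\|\tilde x_t-x^*\|^4)^{1/4}$. Non-expansiveness of the proximal map and Minkowski's inequality give

$$a_{t+1}\le(1-\eta\gamma)a_t+\frac{3\eta L}{\sqrt b}(a_t+a_0)\le\Big(1-\frac{\eta\gamma}2\Big)a_t+\frac{3\eta L}{\sqrt b}a_0.$$

Hence $a_{m_p}\le\rho a_0$. Over successive `Prox-SVRG` epochs, $\rho^{-4k}\|x_k-x^*\|^4$ is a nonnegative supermartingale, so it is almost surely bounded. A run has at least one epoch, so optional stopping and Fatou's lemma give the last claim. ∎

*Proof of Lemma 3.5.* A projection in (3) requires $(1-\epsilon)\|[\tilde x]_g\|\le\alpha\|\nabla_g\psi_{\mathcal B}(\tilde x)\|$. Thus every step moves group $g$ by at most $\alpha\|\nabla_g\psi_{\mathcal B}(\tilde x)\|/(1-\epsilon)$. Gradients grow at most linearly, so all inner iterates lie within $\beta=C\alpha w$ of $x$.

For $g\in I$ and $[\tilde x]_g\ne0$, the bound $\|[x]_g\|\ge\kappa_0$ gives

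$$\|\nabla_g\psi_{\mathcal B}(\tilde x)-\nabla_g\psi_{\mathcal B}(x)\|\le(L+2\lambda_g/\kappa_0)\beta.$$

This proves the expansion for groups that are not projected. If $g$ is projected, then $\|[x]_g\|\le\beta$, and the safeguard gives $\|\nabla_g\psi_{\mathcal B}(x)\|\le\beta/\kappa$ for every $\mathcal B$. All gradients used on $g$ are then $O(\beta)$. So both sides of the expansion are $O(\alpha\beta)$ on that group.

The bound on $\psi(x+D)$ follows from the smoothness of $f$ and

$$\|a+h\|\le\|a\|+\frac{a^Th}{\|a\|}+\frac{\|h\|^2}{2\|a\|}\qquad(a\ne0).\tag{5}$$

Finally, a nonzero $[x]_g$ is the proximal image of $[x]_g+\eta\nabla_gr(x)$. Non-expansiveness gives $\|[s(x)]_g\|\le\eta\|\nabla_g\psi(x)\|$; compare Curtis et al. (2022). Together with (2), this proves the last claim. ∎

### A.3 Tools

The *drift* of a function over an epoch or a run is its conditional expected increment. The radius $\delta_0>0$ below is small and independent of $\alpha$. Every smallness condition that we impose on $\rho$ is structural, so it can be met by increasing $n_0$.

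**Global bounds.** With $I=\mathcal I(x)$, we always have $\|\nabla_I\psi(x)\|\le C\|e\|$. On the support of $x^*$ this follows from $\nabla_g\psi(x^*)=0$. If $I$ contains any other group, then $\|e\|\ge\kappa_0$, and linear growth suffices. Lemma 3.5 therefore gives

$$\|e'-e\|\le C\alpha(1+\|e\|),\qquad\|\mathbb E[e'-e]\|\le C\alpha(\|e\|+\alpha).\tag{6}$$

**Local expansion.** Put $\zeta(\mathcal B)=-\Sigma^{-1/2}\nabla_S\psi_{\mathcal B}(x^*)$. This vector has mean zero and covariance $\mathrm{Id}/b$. For $\|e\|\le\delta_0$,

$$y'=y,\qquad z'=z+\alpha\sum_{t<m_h}\zeta(\mathcal B_t)+O\big(\alpha(\|e\|+\alpha)\big).\tag{7}$$

Let $C\alpha\le\|e\|\le\delta_0$. Suppose that the $z$-derivatives of $F$ of orders $k=1,2,3$ are $O(\|e\|^{q-k})$ between $e$ and $e'$. With $a=m_h/(2b)$, Taylor's formula gives

$$\mathbb EF(e')-F(e)=a\alpha^2\Delta_zF+O\big(\alpha\|e\|\,\|\nabla_zF\|\big)+O\Big(\frac{\alpha}{\|e\|}+\|e\|\Big)\alpha^2\|e\|^{q-2}.\tag{8}$$

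The constant in the first $O$ does not depend on $F$.

**Pushes.** The vectors $\zeta(\{i\})$ have mean zero and nonsingular covariance, so their convex hull contains a neighborhood of $0$. Hence every nonempty open cone contains a point $\zeta^*$ of this hull. Rounding its weights to multiples of $1/b$ gives a minibatch whose vector $\zeta$ tends to $\zeta^*$ as $b\to\infty$.

A *push* is a half-space epoch that draws this minibatch at every step. Its probability is at least $N^{-bm_h}$. For $\|e\|=O(\alpha)$ and bounded $t$, formula (7) shows that $t$ uninterrupted pushes end at

$$e+(t\alpha m_h\zeta,0)+O(\alpha^2).\tag{9}$$

**Frequencies.** Put $\nu_M=\langle1_{\{\|e\|\le M\alpha\}}\rangle$. Suppose that, from every state with $\|e\|\le M\alpha$, some event occurs in one of the next $t$ steps of $(e_j)$ with probability at least $c$. Summing over $j$ shows that the long-run frequency of that event is at least $c\nu_M/t$.

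### A.4 Proof of Lemma 3.7

Let $B_g(x)=\lambda_g\|[x]_g\|+\nabla_gf(x^*)^T[x]_g\ge0$. Then

$$\psi(x)-\psi(x^*)=f(x)-f(x^*)-\nabla f(x^*)^T(x-x^*)+\sum_gB_g(x).$$

Define $G(x)$ by deleting from the right side the terms $B_g$ with $[x^*]_g=0$ and $\|[x]_g\|<\kappa_0$. Each remaining $B_g$ is $O(\|[x-x^*]_g\|^2)$. This follows from (5) on the support of $x^*$, and from $\|[x]_g\|\ge\kappa_0$ elsewhere. Hence $G\asymp\|e\|^2$, with structural constants.

The deleted groups do not move in a half-space epoch, and further deletions only lower $G$. Lemma 3.5 thus gives $0\le G(x')\le G(x)+Z$, where

$$\mathbb EZ\le-\alpha m_h\|\nabla_I\psi(x)\|^2+C\alpha^2w^2,\qquad|Z|\le C\alpha\|e\|w+C\alpha^2w^2.\tag{10}$$

Since (2) holds and $\|s(x)\|\ge\eta\gamma\|x-x^*\|$, we have $\|\nabla_I\psi(x)\|\ge c\|e\|$. Squaring gives, for small $\alpha$,

$$\mathbb EG(x')^2\le G(x)^2-c\alpha\|e\|^4+C\alpha^2(\|e\|^2+\alpha^2).$$

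For small $\rho$, a run at least halves $G^2$ in expectation. So $\mathbb EG^2$ stays bounded along the sequence. In particular, **the average increment of any function bounded by $C(1+\|e\|^4)$ is zero.**

Put $\bar{\mathcal E}=\alpha^2+\langle\|e\|^2\rangle$. Averaging the increments of $G^2$ yields

$$\alpha\langle\|e\|^4\rangle+\langle\|e'\|^4;\mathrm{sw}\rangle\le C\alpha^2\bar{\mathcal E}.$$

Since $\langle\|e\|^2\rangle^2\le\langle\|e\|^4\rangle$, it follows that $\bar{\mathcal E}\le C\alpha$.

By (6), $\bar{\mathcal E}\asymp\mathcal E+\alpha^2$. As $\bar{\mathcal E}=O(\alpha)$, at least half of the epochs start with $\|e\|\le\delta_0$. By (7), their endpoints have conditional variance at least $c\alpha^2$. Thus $\mathcal E\ge c\alpha^2$ and $\mathcal E\asymp\bar{\mathcal E}$. ∎

### A.5 Proof of Lemma 3.8

**Step 1: a superharmonic function.** If $\Omega$ is empty, put $\varphi=1$. Otherwise, solve $(\Delta_{\mathbb S}+\Lambda_q)\varphi=-1$ in $\Omega$, with boundary value $1$. Since $\Lambda_q<\Lambda_p$, the solution exists, is smooth up to the boundary, and is positive by the maximum principle. Extend it to a smooth positive function on the closed unit ball. Define

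$$V(e)=\|e\|^q\varphi(z/\|e\|)-K_1\|y\|^{q/2}\|e\|^{q/2}+K_2\|y\|^q.$$

Consider the compact set $\{\|e\|=1,\ Q(e)\ge0\}$. On it, the first term has negative $z$-Laplacian at $y=0$, and hence for small $\|y\|$. Also,

$$\Delta_z\|e\|^{q/2}\ge\Lambda_{q/2}\|e\|^{q/2-2}>0.$$

So a large $K_1$ makes $\Delta_zV<0$ on the whole set. A large $K_2$ then gives $V\asymp\|e\|^q$, by Young's inequality. These constants are structural. Homogeneity, continuity and (4) now give

$$\Delta_zV\le-c\|e\|^{q-2}\quad\text{whenever (2) holds and }0<\|e\|\le\delta_0.\tag{11}$$

**Step 2: truncation at the scale $\sqrt\alpha$.** By Lemma 3.7, we can fix $R$ such that

$$\langle\|e\|^2;\|e\|>R\sqrt\alpha\rangle\le\bar{\mathcal E}/2,\qquad\langle1;\|e\|>R\sqrt\alpha\rangle\le1/2.\tag{12}$$

Choose $V_*=C\alpha^{q/2}$ so that $V\le V_*/2$ for $\|e\|\le R\sqrt\alpha$. For an integer $\ell\ge3$, define $h$ by

$$h(0)=0,\qquad h'(t)=(1-t/V_*)_+^\ell,$$

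and put $F=h(V)$. The function $h$ is bounded, nondecreasing and concave, with $h''\le-\ell h'/V_*$.

Where $V\ge V_*$, the function $F$ is maximal, so its drift is nonpositive. Where $V<V_*$, we have $\|e\|\le C\sqrt\alpha$. By (11) and Young's inequality, the first two terms in (8) are then at most

$$\begin{aligned}
&h'(V)\Big[-c\alpha^2\|e\|^{q-2}-\frac{a\ell\alpha^2}{V_*}\|\nabla_zV\|^2+C\alpha\|e\|\|\nabla_zV\|\Big]\\
&\qquad\le h'(V)\Big[-c\alpha^2\|e\|^{q-2}+\frac{C}{\ell}V_*\|e\|^2\Big].
\end{aligned}$$

Since $q\le4$, we have $V_*\|e\|^2\le C\alpha^2\|e\|^{q-2}$ in this region. Fix $\ell$ so that the positive term is at most half the size of the negative one.

On $\{V\le V_*/2\}$ we have $h'\ge2^{-\ell}$. We can therefore fix a large $M$ so that the last term in (8) is absorbed there whenever $\|e\|>M\alpha$. The drift of $F$ over a half-space epoch is thus at most

$$\begin{cases}C\alpha^q&\text{if }\|e\|\le M\alpha,\\ -c\alpha^2\|e\|^{q-2}&\text{if }\|e\|>M\alpha\text{ and }V\le V_*/2,\\ C\sqrt\alpha\,\alpha^{q/2}\|e\|^2&\text{if }V>V_*/2.\end{cases}$$

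The third line bounds the last term of (8) on the shell $V_*/2<V<V_*$, where $\|e\|\asymp\sqrt\alpha$.

For small $\rho$, a run at least halves $V$ in expectation. By Jensen's inequality, the drift of $F$ over a run is at most $h(V(e')/2)-h(V(e'))\le0$. This is at most $-c\|e'\|^q$ when $\|e'\|\le R\sqrt\alpha$.

Let $\mathcal A=\{M\alpha<\|e\|\le R\sqrt\alpha\}$. Averaging the increments of $F$ gives

$$\alpha^2\langle\|e\|^{q-2};\mathcal A\rangle+\langle\|e'\|^q;\mathrm{sw},\|e'\|\le R\sqrt\alpha\rangle\le C\alpha^q\nu_M+C\sqrt\alpha\,\alpha^{q/2}\bar{\mathcal E}.\tag{13}$$

**Step 3: consequences.** The second bound in (12) gives $\alpha^2\le2\alpha^2\nu_M+2\langle\|e\|^2;\mathcal A\rangle$. Combining this with the first bound in (12) gives

$$\bar{\mathcal E}\le C\alpha^2\nu_M+C\langle\|e\|^2;\mathcal A\rangle.$$

On $\mathcal A$ we have $\|e\|^2\le C\alpha^{2-q/2}\|e\|^{q-2}$. So (13) gives $\bar{\mathcal E}\le C\alpha^{q/2}\nu_M+C\sqrt\alpha\,\bar{\mathcal E}$, and hence

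$$\bar{\mathcal E}\le C\alpha^{q/2}\nu_M.\tag{14}$$

The right side of (13) is therefore at most $C\alpha^q\nu_M$.

On $\mathcal A$, the quantity $\|e\|^{q-2}$ is at least $c\alpha^{q-2}$ if $q\ge2$, and at least $c\alpha^{q/2-1}$ if $q\le2$. Since $\nu_M+\langle1_{\mathcal A}\rangle\ge1/2$, we obtain

$$\nu_M\ge c\,\alpha^{\max\{1-q/2,0\}}.\tag{15}$$

**Step 4: $\nu\asymp\nu_M$.** Switches with $\|e\|\le M\alpha$ have frequency at most $\nu_M$. For large $M$, all other switches have $\|e'\|\ge\alpha$, by (6). Those with $\|e'\|\le R\sqrt\alpha$ have frequency $O(\nu_M)$, by (13). The rest have frequency $O(\mathcal E)=O(\nu_M)$, by Lemma 3.7 and (14). Thus $\nu\le C\nu_M$.

Conversely, $p>0$ allows us to choose a push with $Q_0(\zeta)<0$. By (4) and (9), a bounded number of pushes from $\|e\|\le M\alpha$ forces a switch. Thus $\nu\ge c\nu_M$. The lemma follows from (14) and (15). ∎

### A.6 Proof of Lemma 3.9

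**Step 1: a subharmonic function.** If $p=0$, put $U(z)=\|z\|^q$. Otherwise, choose a smooth domain $\Omega'$ whose closure lies in $\Omega$ and whose first eigenvalue satisfies $\Lambda'<\Lambda_q$. Such a domain exists by the variational characterization of $\Lambda_p$.

Let $\phi>0$ be its first eigenfunction, and put $\varphi=\phi+t\phi^2$. By Hopf's lemma, for small $t>0$,

$$(\Delta_{\mathbb S}+\Lambda_q)\varphi=(\Lambda_q-\Lambda')\phi+t(\Lambda_q-2\Lambda')\phi^2+2t\|\nabla\phi\|^2>0\quad\text{on }\overline{\Omega'}.$$

Hopf's lemma also lets us extend $\varphi$ smoothly to the sphere with $\varphi\le0$ outside $\Omega'$. Rescale so that $|\varphi|\le1$, and put $U(z)=\|z\|^q\varphi(z/\|z\|)$. In both cases,

$$\Delta U\ge c\|z\|^{q-2}\quad\text{and}\quad Q_0(z)\ge c\|z\|^2\qquad\text{on }\{U>0\}.$$

**Step 2: a function that switches cannot decrease.** For a large $M_1$ and a small $\beta$, define

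$$F(e)=\Big(U(z)-M_1^q(\alpha+\|y\|)^q-(\beta\sqrt\alpha)^{q-4}\|z\|^4\Big)_+.$$

On $\{F>0\}$ we have $U(z)>0$ and

$$M_1(\alpha+\|y\|)<\|z\|<\beta\sqrt\alpha.$$

So $Q(e)\ge c\|e\|^2$ there, and (2) holds. Every run therefore starts with $F=0$ and cannot decrease $F$.

On $\{F>0\}$, formula (8) shows that the drift of $U$ is at least

$$\big(c-C\beta^2-C/M_1-C\sqrt\alpha\big)\alpha^2\|z\|^{q-2},$$

and that the drift of $\|z\|^4$ is at most $C\alpha^2\|z\|^2$. Fix $\beta$ and $M_1$ so that the bracket is bounded below by a positive constant for small $\alpha$. The term containing $y$ does not change, and taking the positive part only increases the final value. On $\{F=0\}$ the drift is nonnegative. Averaging gives

$$\alpha^2\langle\|z\|^{q-2};F>0\rangle\le C\alpha^{q/2}\mathcal E.\tag{16}$$

**Step 3: reaching $\{F>0\}$.** Choose $\zeta^*$ with $U(\zeta^*)>0$, and take $b$ large enough that the push vector $\zeta$ is close to it. Fix any $M$. By (9), there are $t_0$ and $M_2$ such that $t_0$ uninterrupted pushes from $\|e\|\le M\alpha$ end in

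$$\mathcal L=\{F>0,\ \|e\|\le M_2\alpha\}.$$

Here we use that the last term in $F$ is $O(\alpha^{2+q/2})=o(\alpha^q)$ at this scale.

An *attempt* consists of pushing until either $t_0$ pushes are complete or a switch occurs. Suppose that an attempt starts with $\|e\|\le\sigma$, where $\sigma\le M\alpha$ is a fixed multiple of $\alpha$. After $t$ pushes, the state is within $2\sigma$ of $(t\alpha m_h\zeta,0)$. Since $Q_0(\zeta^*)>0$, there is a structural $K$ such that (2) holds whenever $t\alpha m_h\|\zeta\|\ge K\sigma$.

An interruption can therefore occur only at $\|e'\|\le(K+2)\sigma$. For $\rho$ below a structural bound, Markov's inequality shows that the following run ends at $\|e\|\le\sigma/2$ with probability at least $1/2$.

Start with $\sigma=M\alpha$, and halve $\sigma$ after each interruption. After a number of halvings that does not depend on $\alpha$, we have $K\sigma\le\alpha m_h\|\zeta\|$, and no interruption is possible. So the sequence reaches $\mathcal L$ within a bounded number of steps, with probability bounded below. Hence $\langle1_{\mathcal L}\rangle\ge c\nu_M$. Since $\|z\|\asymp\alpha$ on $\mathcal L$, inequality (16) gives

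$$\nu_M\le C\alpha^{-q/2}\mathcal E.\tag{17}$$

The conditions imposed on $b$ and $\rho$ did not depend on $M$.

**Step 4: from $\nu_M$ to $\nu$.** If $p>0$, Step 4 of Appendix A.5, applied with the exponent $p/2$, gives $\nu\le C\nu_M$ for some $M$. The lemma then follows from (17).

If $p=0$, then $Q_0$ is positive definite. By (4), a switch with $\|e'\|\le\delta_0$ has $\|y'\|\ge c\|e'\|$, with a structural constant. For small $\rho$, the following run lowers $\|y\|^2$ by at least $c\|e'\|^2$ in expectation. Any other run raises it by at most $C\|e'\|^4$.

A half-space epoch changes $\|y\|^2$ only if $\|e\|>\delta_0$, and then by at most $C\alpha\|e\|^4$. Averaging and Lemma 3.7 give $\langle\|e'\|^2;\mathrm{sw}\rangle\le C\alpha^2\mathcal E$. Hence $\nu\le\nu_M+C\mathcal E$ for large $M$, and (17) applies again. ∎

### A.7 Proof of Theorem 3.10

We always have $\nu\le1$ and $c\alpha^2\le\mathcal E\le C\alpha$. If $0<q<p$ and $q\le4$, Lemma 3.8 gives

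$$\nu\ge c\,\alpha^{\max\{1-q/2,0\}},\qquad\mathcal E\le C\alpha^{q/2}.$$

If $p<q'<4$, Lemma 3.9 gives $\nu\le C\alpha^{1-q'/2}$. When $0<p<4$, the two lemmas together also give

$$\mathcal E\ge c\,\alpha^{q'/2+\max\{1-q/2,0\}}.$$

Take $q$ close to $\min\{p,4\}$ and, if $p<4$, take $q'$ close to $p$. This proves the displayed bounds of the theorem, except for the lower bound on $\mathcal E$ when $p=0$. By Lemma 3.3, the choice $q=2$ proves part 2. The choice $q=4$ proves part 3, and a choice $q'<2$ proves $\nu\to0$ in part 1.

It remains to show that $\mathcal E\ge c\alpha$ when $\mu<\mu_c$, which includes the case $p=0$. Choose $0<t<\operatorname{tr}Q_0/d$ and put $F(e)=Q(e)-t\|e\|^2$. Since $F$ is a quadratic form,

$$F(e')-F(e)=\nabla F(e)^T(e'-e)+F(e'-e).$$

By (7), the last term has mean at least $c\alpha^2$ when $\|e\|\le\delta_0$. Together with (6), this shows that the drift of $F$ over any half-space epoch is at least $c\alpha^2-C\alpha\|e\|^2$.

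At a switch with $\|e'\|\le\delta_0$, relation (4) gives $F(e')\le-t\|e'\|^2/2$. After the run, the mean of $F$ is at least $-C\rho^2\|e'\|^2$, with a structural constant. For small $\rho$, such runs have nonnegative drift.

By Lemma 3.7, all other runs together contribute at least $-C\langle\|e'\|^4;\mathrm{sw}\rangle\ge-C\alpha^3$. Averaging gives

$$0\ge c\alpha^2-C\alpha\mathcal E-C\alpha^3,$$

so $\mathcal E\ge c\alpha$. ∎

### A.8 Proof of Theorem 3.13

*Part 1.* We may assume $\mathcal E\le\alpha$. The last paragraph of Appendix A.4 does not use the switching rule, so $\mathcal E\asymp\bar{\mathcal E}$.

Let $\phi$ be smooth and compactly supported, with $\phi(e)=\|e\|^2$ on the unit ball. For a large constant $K$, put $R^2=K\bar{\mathcal E}$ and $F(e)=R^2\phi(e/R)$. Then $R\ge\sqrt K\alpha$, and $R\to0$ as $\alpha\to0$.

By (6) and (7), the drift of $F$ over a half-space epoch is at least $c\alpha^2-C\alpha R^2$ when $\|e\|\le R/2$. It is at least $-C\alpha^2-C\alpha R^2$ otherwise, and this second case has frequency at most $4/K$. A run changes $F$ by at most $CR^2$. These constants do not depend on $K$. Averaging gives

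$$0\ge c\alpha^2-C\alpha^2/K-C(\alpha+\nu)K\bar{\mathcal E}.$$

A large fixed $K$ proves the claim.

*Part 2.* Inequality (10) holds whether or not (2) does. It gives

$$1+\mathbb EG(x')\le(1+C\alpha^2)(1+G(x)).$$

Suppose that a cycle of $P\le2/\alpha$ half-space epochs starts with $\mathbb EG=G_0$. For small $\alpha$, we then have $\mathbb EG\le\frac32G_0+C\alpha^2P$ throughout the cycle. For small $\rho$, the following `Prox-SVRG` epoch at least halves $\mathbb EG$. Iterating over cycles gives $\limsup\mathbb EG\le C\alpha^2P$. Since $G\asymp\|e\|^2$, the claim follows. ∎
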